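\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Rm}{Rm}

\title{Bending the target in variational problems with unequal dimensional optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize, over the high dimensional marginal, the sum of a congestion energy and the quadratic cost of transport to a fixed measure, with density bounded below, on a closed Riemannian manifold isometrically embedded in $\R^m$. We ask how the solution depends on the embedding. For a class of energies containing powers and density caps, we show that all nested embeddings have the same Kantorovich potential and the same minimal value, in every dimension. If a nested embedding exists, and either $m\leq3$ or the energy is a power $q$ with $(m-4)q<m-2$, then the nested embeddings are exactly those of least value. For smooth data, every embedding is nested once congestion is weak enough. For the entropy and a smooth density, the value is independent of the embedding up to an exponentially small error in the weak congestion limit, and its first order correction is given by Perelman's $\mathcal F$-functional.
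\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the quantity
\begin{equation}\label{problem}
E(f)=\inf_{\mu\in P(\R^m)}\Big\{\mathcal T_{c_f}(\mu,\nu)+\int_{\R^m}g(\bar\mu(x))\,dx\Big\},\qquad c_f(x,y)=\tfrac12|x-f(y)|^2 .
\end{equation}
Here $\nu$ is a probability measure on a closed Riemannian manifold $Y$ of dimension $n<m$, the map $f:Y\to\R^m$ places $Y$ in space, and $\mathcal T_c$ is the optimal transport cost. The function $g$ is convex, and the infimum runs over measures with a density $\bar\mu$. In city planning, \eqref{problem} distributes residents around given services \cite{BS}. It is also one step of the scheme of \cite{JKO} for a diffusion equation with a singular initial datum.

Nenna and Pass \cite{NP} began the study of such problems in unequal dimensions. Their organizing notion is \emph{nestedness} \cite{CMP,MP}, which says that the first order condition for matching $x$ with $y$ is also sufficient. When the high dimensional marginal is free, they give a sufficient condition for nestedness of the minimizer, for general costs and $n=1$ \cite[Section 3.4]{NP}. Later work treats numerical methods and discrete targets \cite{NP2,AOP}.

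We ask what happens to \eqref{problem} when the target is bent, that is, when $Y$ and $\nu$ are fixed and $f$ ranges over the isometric embeddings. For instance, does the cost of housing a population along a ring road of given length depend on the shape of the road? To our knowledge this has not been considered before. The answer turns out to be governed by nestedness. Bending costs nothing as long as the model stays nested. Under an additional condition on $g$, automatic when $m\leq3$, it has a strictly positive cost as soon as nestedness is lost.

The closest earlier results concern tubes. Hotelling and Weyl \cite{Ho,We} showed that the volume of a thin tube is invariant under bending, and Naiman \cite{Na} turned their formula into an upper bound for thick tubes about curves. For tubes with a given smooth variable radius, see \cite{KTT}. In \eqref{problem} the radius is an unknown, which need not be smooth and could depend on the embedding. Monotonicity of the volume of a union of balls is the subject of the Kneser--Poulsen conjecture \cite{Cs,BC,Go,AL}, and we borrow the interpolation method of \cite{Al,Cs,BC}. Those results assume that all Euclidean distances between centers decrease. This already fails when a circle is bent into an ellipse. Our replacement for that assumption is Lemma \ref{pairs}: starting from a nested embedding, no pair of points which compete for the same resident can have moved apart.

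\paragraph{Main results.}
We assume throughout that $\nu$ has a density bounded below. In the first three results $g$ satisfies \eqref{G} below, which allows $g(s)=s^q/q$ with $q>1$, and the constraint $\bar\mu\leq1$. Nestedness is understood as in Definition \ref{defn}.
\begin{itemize}
\item Theorem \ref{invariance} shows, for all $m>n\geq1$, that any two nested isometric embeddings have the same potential, the same value of $E$, and equimeasurable minimizers. No regularity of the potentials is assumed.

\item Theorem \ref{least} characterizes nestedness variationally. Suppose that one isometric embedding is nested. Then it minimizes $E$ among all $1$-Lipschitz maps $Y\to\R^m$, and another smooth isometric embedding is a minimizer if and only if it is nested. This requires condition \eqref{H}, which holds for every $g$ when $m\leq3$, and for powers with $(m-4)q<m-2$.

\item Theorem \ref{weak} shows, for smooth data and all $m>n\geq1$, that an embedding is nested when congestion is weak compared with its reach. The potential is then smooth and solves an equation in which the embedding does not appear.

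\item Theorem \ref{entropy} treats the entropy. If $\nu$ has a smooth density $\bar\nu$ and $\iota$ is a smooth isometric embedding, then as $\tau\to0$
\begin{align*}
\inf_\mu\Big\{\frac{W_2^2(\mu,\iota_\sharp\nu)}{2\tau}+\int\bar\mu\log\bar\mu\Big\}
={}&-\frac{m-n}2\log(2\pi\tau)+\int_Y\log\bar\nu\,d\nu\\
&-\frac\tau2\int_Y\big(|\nabla\log\bar\nu|^2+\Scal\big)d\nu+O(\tau^2).
\end{align*}
The last integral is Perelman's $\mathcal F$-functional \cite{Pe}. The embedding affects the left hand side only by an exponentially small amount.
\end{itemize}

\paragraph{Organization of the paper.}
Section 2 sets up the dual problem and characterizes nestedness by a convexity property. Section 3 compares different embeddings. Section 4 deals with weak congestion, using a perturbation argument given in the appendix.

\section{Nestedness with a free high dimensional marginal}

The manifold $Y$ is smooth, compact, connected and without boundary, and $k=m-n\geq1$. An \emph{embedding} always means a smooth isometric embedding into $\R^m$. A map on $Y$ is \emph{short} if it is $1$-Lipschitz for the Riemannian distance. The density $\bar\nu$ of $\nu$ with respect to the volume $dy$ is bounded below by a positive constant.

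In \cite{NP}, $\mu$ is confined to a fixed bounded domain and $g'(0)=-\infty$. A fixed domain would make $E$ sensitive even to translations of $f$, so we work on $\R^m$. Except when discussing the entropy, we assume
\begin{equation}\label{G}
\begin{gathered}
g:[0,\infty)\to[0,\infty]\text{ is convex and lower semicontinuous,}\\
g(0)=0,\qquad \lim_{s\to0}g(s)/s=0,\qquad\lim_{s\to\infty}g(s)/s=\infty.
\end{gathered}
\end{equation}
Then $\Psi(h)=\sup_{s\geq0}[hs-g(s)]$ is finite and convex. Both $\Psi$ and its left derivative $\Psi'$ vanish for $h\leq0$ and are positive for $h>0$.

Given $v\in C(Y)$ and a continuous map $f$, set
\[
U_f(x)=\max_{y\in Y}[v(y)-c_f(x,y)],\qquad\Omega_f=\{U_f>0\},
\]
and let $\BR_f(x)$ be the set of maximizers, the \emph{best responses} to $x$. The set $\Omega_f$ is open and bounded. The inequalities $c_f\geq v-U_f$ and $g(\bar\mu)\geq U_f\bar\mu-\Psi(U_f)$ give
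\begin{equation}\label{weakdual}
E(f)\geq\D_f(v):=\int_Yv\,d\nu-\int_{\R^m}\Psi(U_f)\,dx.
\end{equation}

When a single embedding is involved, we identify $Y$ with its image and drop the subscript. The function $\varphi=U+\frac12|x|^2$ is convex, and $\partial\varphi(x)=\conv\BR(x)$. Hence for almost every $x$ there is a unique best response $T(x)$, and $\nabla U(x)=T(x)-x$. This vanishes only on $Y$, so all level sets of $U$ are negligible. The following duality is standard.

\begin{lemma}\label{dual}
For an embedding, $\D$ has a unique maximizer $v\in C(Y)$, characterized by $T_\sharp(\Psi'(U)dx)=\nu$. Moreover $E=\D(v)$, and $\bar\mu=\Psi'(U)$ is the unique minimizer in \eqref{problem}.
\end{lemma}

\begin{proof}
Replacing $v$ by $\min_x[U_+(x)+c(x,\cdot)]$ does not decrease $v$ and preserves $U_+$. The new function is non-negative, with Lipschitz constant controlled by its maximum $M$. Since $\D(v)\leq M-\int\Psi(M-\frac12|x|^2)dx\to-\infty$ as $M\to\infty$, a maximizer exists.

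At almost every $x$, the derivative of $U(x)$ with respect to $v$ in a direction $\zeta\in C(Y)$ is $\zeta(T(x))$. So a maximizer satisfies $T_\sharp(\Psi'(U)dx)=\nu$. Conversely, this condition makes $\bar\mu=\Psi'(U)$ and $T$ attain equality in \eqref{weakdual}. Every minimizer and optimal plan must then attain equality too, which forces them to be $\Psi'(U)$ and the plan induced by $T$. They determine $\nabla U_+=(T-x)1_{\{\bar\mu>0\}}$, hence the compactly supported function $U_+$, and hence $v$.
\end{proof}

We call this $v$ the \emph{potential} of the embedding. As $\nu$ has full support, every $y$ is a best response to some $x\in\overline\Omega$. Thus $v=\min_{x\in\overline\Omega}[U(x)+c(x,\cdot)]$ is non-negative and semiconcave, and the Legendre transform of $\varphi$ satisfies
\begin{equation}\label{legendre}
\varphi^*(y)=\tfrac12|y|^2-v(y)\qquad\text{on }Y.
\end{equation}
In particular $\BR(x)=Y\cap\partial\varphi(x)$, and $\partial^cv(y):=\{x:y\in\BR(x)\}=\partial\varphi^*(y)$ is closed and convex.

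Let $N_y$ be the normal space at $y$. If $y$ is a local maximizer of $v-c(x,\cdot)$, then $x=y-p+\xi$ with $\xi\in N_y$ and $p$ in the superdifferential $\partial^+v(y)$. Where $v$ is differentiable, we write
\[
\Xi(y,\xi)=y-\nabla v(y)+\xi,\qquad h(y)=v(y)-\tfrac12|\nabla v(y)|^2,
\]
so that $v(y)-c(\Xi(y,\xi),y)=h(y)-\frac12|\xi|^2$. Almost every $y$ is a best response to a point of $\Omega$, so $h>0$ almost everywhere.

\begin{definition}\label{defn}
An embedding is nested if, for almost every $y$,
\[
\Xi(y,\xi)\in\partial^cv(y)\qquad\text{for all }\xi\in N_y\text{ with }|\xi|^2<2h(y).
\]
\end{definition}

The plane $\Xi(y,N_y)$ is the level set $X_=(y,Dv(y))$ of \cite{NP}. So this is the generalized nestedness condition $\partial^cv(y)=X_=(y,Dv(y))$ of \cite[Definition 1]{NP}, restricted to the points $x$ with positive surplus $v(y)-c(x,y)$. The restriction takes the place of the fixed domain.

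\subsection{The local equation}

Let $\mathrm{II}$ be the second fundamental form, $A_\xi=\xi\cdot\mathrm{II}$, and $S=I-\nabla^2v$. For $x=\Xi(y,\xi)$, the Hessian of $c(x,\cdot)-v$ at $y$ is $S-A_\xi$. The differential of $\Xi$ is block triangular with diagonal blocks $S-A_\xi$ and $I$, as in \cite{BE}. Part (a) below is the local equation of \cite{MP} in our setting.

\begin{lemma}\label{local}
Suppose that the embedding is nested.
\begin{enumerate}
\item[(a)] For almost every $y$ we have $S-A_\xi\geq0$ whenever $|\xi|^2\leq2h$. If $\chi\geq0$ is Borel and vanishes on $(-\infty,0]$, then $T_\sharp(\chi(U)dx)$ has density
\begin{equation}\label{density}
\int_{N_y}\chi\big(h-\tfrac12|\xi|^2\big)\det(S-A_\xi)\,d\xi .
\end{equation}
For $\chi=\Psi'$ this density is $\bar\nu$.
\item[(b)] There is $r_*>0$ such that, for every $y\in Y$, $p\in\partial^+v(y)$ and $\xi\in N_y$ with $|\xi|\leq r_*$, the point $y-p+\xi$ lies in $\Omega\cap\partial^cv(y)$.
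\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y'$ be a set of full measure on which $v$ is twice differentiable, $h>0$, and the property in Definition \ref{defn} holds. We may take it to be a countable union of sets on which $\nabla v$ is Lipschitz. The inequality in (a) is the second order condition at a maximum. The map $\Xi$ sends $\{y\in Y',\ |\xi|^2<2h\}$ into $\Omega$. Almost every point of $\Omega$ has exactly one preimage, because $\bar\mu>0$ on $\Omega$ and $\nu(Y')=1$. The area formula gives \eqref{density}.

For (b), take $\xi=0$ to get $\nabla^2v\leq I$ almost everywhere. By semiconcavity and Fubini's theorem, $v(\gamma(t))-t^2/2$ is concave along almost every unit speed geodesic $\gamma$, and by continuity along all of them. Therefore
\[
\min v\leq v\big(\exp_y(-\nabla v(y))\big)\leq h(y)\qquad(y\in Y').
\]
Suppose $v(y_*)=0$. The only point of $\overline\Omega$ which can have $y_*$ as a best response is $y_*$ itself. So $U(y_*)=0$, and $v\leq\frac12|\cdot-y_*|^2$. All the mass sent to $B_\epsilon(y_*)$ then comes from $B_{2\epsilon}(y_*)$, so $\nu(B_\epsilon(y_*))=O(\epsilon^m)$. This contradicts the lower bound on $\bar\nu$.

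Hence $r_*:=(\min v)^{1/2}>0$. For $y\in Y'$ and $|\xi|\leq r_*$, the point $x=\Xi(y,\xi)$ satisfies
\[
x\in\partial^cv(y)\quad\text{and}\quad v(y)-c(x,y)\geq r_*^2/2 .
\]
These conditions are closed in $(x,y)$ and convex in $x$. Since $\partial^+v(y)$ is the convex hull of the limits of gradients along $Y'$, (b) follows.
\end{proof}

Weyl's observation \cite{We} is that integrals such as \eqref{density} involve $\mathrm{II}$ only through the curvature tensor $\Rm$ of $Y$.

\begin{lemma}[Weyl]\label{weyl}
There are universal polynomials $H_j(S)$ in a symmetric matrix $S$ and in $\Rm$, homogeneous of degree $j$ in $\Rm$, such that for $t\in\R$ and bounded, rapidly decreasing $\chi$,
\[
\int_{N_y}\chi\big(\tfrac12|\xi|^2\big)\det(S-tA_\xi)\,d\xi=\sum_{0\leq j\leq n/2}t^{2j}H_j(S)\frac{(2\pi)^{k/2}}{\Gamma(j+\frac k2)}\int_0^\infty\chi(s)s^{j+\frac k2-1}ds.
\]
Moreover $H_0(S)=\det S$ and $H_1(I)=\frac12\Scal$.
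\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector in $N_y$, and let $H_j(S)$ be the expectation of the part of $\det(S-A_Z)$ of degree $2j$ in $Z$. Polar coordinates give the formula. Expand the determinant and apply Wick's rule. Then $\mathrm{II}$ occurs only in factors $\mathrm{II}_{ab}\cdot\mathrm{II}_{a'b'}$, which the sum over permutations antisymmetrizes in $b,b'$. By the Gauss equation the resulting factors are components of $\frac12\Rm$. Finally $H_1(I)=\frac12(|\tr\mathrm{II}|^2-|\mathrm{II}|^2)=\frac12\Scal$.
\end{proof}

\subsection{A necessary and sufficient condition for nestedness}

\begin{proposition}\label{convex}
An embedding is nested if and only if $\BR(x)$ is a convex subset of $\R^m$ for every $x\in\Omega$, that is, $\partial\varphi(\Omega)\subseteq Y$.
\end{proposition}

\begin{proof}
Assume nestedness, fix $x\in\Omega$, and put $K=\partial\varphi(x)$. We show that the closed set
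\[
B=\{y\in K\cap Y:\ K\subseteq y+T_yY\}
\]
is non-empty and open in $K$, so that $K=B\subseteq Y$.

Choose $x_j\to x$ with $T(x_j)\in Y'$ and $T(x_j)\to y$. Passing to the limit in Definition \ref{defn} gives $y\in\BR(x+\xi)$ for all small $\xi\in N_y$. By monotonicity of $\partial\varphi$, $(y-z)\cdot\xi\geq0$ for these $\xi$ and all $z\in K$. Thus $y\in B$.

Now let $y\in B$ be arbitrary. Write $x=y-p+\xi$ and $x_0=y-p$. By Lemma \ref{local}(b), $y\in\BR(x_0)$. For $z\in K$ we have $\xi\cdot z=\xi\cdot y$, so
\[
\varphi(x_0)=\varphi(x)-\xi\cdot y=x_0\cdot z-\varphi^*(z).
\]
Hence $K\subseteq\partial\varphi(x_0)$. Suppose $z\in K\setminus Y$. Let $y'$ be a nearest point of $Y$ and $e=(z-y')/|z-y'|\in N_{y'}$. For $p'\in\partial^+v(y')$, Lemma \ref{local}(b) gives $y'\in\partial\varphi(y'-p'+r_*e)$, and monotonicity yields $(x_0-y')\cdot e\geq r_*$. This is impossible for $z$ near $y$, because $x_0-y$ is tangent at $y$. So a relatively open neighbourhood of $y$ in $K$ lies in $Y$. As $K$ is convex, this neighbourhood lies in $B$.

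Conversely, assume $\partial\varphi(\Omega)\subseteq Y$. For almost every $y$, the closed convex set $Z=\partial^cv(y)$ lies in $\Xi(y,N_y)$ and meets the disk $D=\{\Xi(y,\xi):|\xi|^2<2h(y)\}$. It suffices to show that $Z\cap D$ is open in $D$. If $x'\in D$ is close to a point of $Z\cap D$, its projection $x$ onto $Z$ lies in $D\subseteq\Omega$. Let $x_\epsilon$ minimize $z\mapsto\varphi(z)-y\cdot z+\frac\epsilon2|z-x'|^2$. Since $Z$ is the set of minimizers for $\epsilon=0$, we have $x_\epsilon\to x$ as $\epsilon\to0$. For small $\epsilon$,
\[
y+\epsilon(x'-x_\epsilon)\in\partial\varphi(x_\epsilon)\subseteq Y .
\]
Therefore $x'-x$ is tangent at $y$. It is also normal, so $x'=x\in Z$.
\end{proof}

\section{Bending the target}

\subsection{Invariance among nested embeddings}

By Lemmas \ref{local} and \ref{weyl}, the potentials of two nested embeddings solve the same equation almost everywhere. Two things stand in the way of the usual maximum principle. The potentials are only semiconcave, and each satisfies an ellipticity condition tied to its own embedding.

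\begin{theorem}\label{invariance}
Assume \eqref{G}. Any two nested embeddings $\iota_0,\iota_1$ have the same potential, and the images of Lebesgue measure on $\Omega_i$ under $(T_i,U_i)$ coincide. In particular $E(\iota_0)=E(\iota_1)$, the minimizing densities are equimeasurable, and their transport costs are equal.
\end{theorem}

\begin{proof}
Once we know $v_0=v_1$, the other claims follow from \eqref{density} and Lemma \ref{weyl}. By symmetry, it is enough to exclude $M:=\max(v_0-v_1)>0$. Fix $\delta\in(0,1)$ with $\delta\max v_1\leq M/4$. We claim that, on a set of positive measure,
\begin{equation}\label{goodpoint}
S_0\geq(1-\delta)S_1\qquad\text{and}\qquad h_0\geq h_1+M/2 .
\end{equation}
The proof adapts Jensen's lemma \cite{Je}, with absolute continuity of $\nu$ replacing semiconvexity.

The function $w=v_0-(1-\delta)v_1$ has a maximum of at least $M$. Near a maximum point, use graph coordinates $\iota_0(y)=(y,\gamma(y))$, where $y\in\overline B_r\subset\R^n$, the maximum is at $0$, $\gamma(0)=0$ and $D\gamma(0)=0$. The metric is $I+O(r^2)$ and the Christoffel symbols are $O(r)$. We take $r$ small depending on $\delta$.

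Put $\tilde w=w-r|y|^2$. Let $\Theta$ be the infimum of the affine functions of slope at most $r^2/2$ lying above $\tilde w$ on $\overline B_r$, and let $K=\{\Theta=\tilde w\}$. Each $y\in K$ maximizes $\tilde w(y)-p\cdot y$ for some $|p|\leq r^2/2$. Comparison with $y=0$ gives $K\subseteq\overline B_{r/2}$. Each such $p$ is a supergradient of $\Theta$ at some point of $K$. At points of $K$ where both potentials are twice differentiable, $\nabla w=O(r)$ and $\nabla^2w\leq O(r)I$, which gives \eqref{goodpoint}. It remains to show that $K$ has positive measure.

For $x''\in\R^k$ with $|x''|<r$, the function
\[
b(y)=\tfrac12|\iota_0(y)|^2-x''\cdot\gamma(y)-(1-\delta)v_1(y)-r|y|^2
\]
is convex on $B_r$, since $v_1$ is semiconcave and $\nabla^2v_1\leq I$ almost everywhere. The Monge--Amp\`ere measure of a sum of convex functions dominates that of each summand \cite[Chapter 2]{Fi}. Hence
\[
|\partial(b-\Theta)(K)|\geq|\partial(-\Theta)(K)|\geq|B_{r^2/2}|.
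\]
Let $y\in K$, $x'\in\partial(b-\Theta)(y)$ and $x=(x',x'')$. Since $b-\tilde w\geq b-\Theta$ with equality at $y$, the point $y$ minimizes
\[
z\mapsto b(z)-\tilde w(z)-x'\cdot z=c_{\iota_0}(x,z)-v_0(z)-\tfrac12|x|^2
\]
on $B_r$. So $x=\iota_0(y)-p+\xi$ with $p\in\partial^+v_0(y)$. As $x'$ is bounded and $|x''|<r$, the normal component $\xi$ is $O(r)$. By Lemma \ref{local}(b), $x\in\Omega_0$ and $y$ is a best response to $x$. By Fubini's theorem, $T_0$ sends a subset of $\Omega_0$ of positive measure into $K$. Thus $\nu(K)>0$, which proves the claim.

Fix a point where \eqref{goodpoint} holds, together with Lemma \ref{local}(a) for both embeddings with $\chi=\Psi'$. The polynomial $\pi(\xi)=\det(S_0-A^0_\xi)$ is non-negative on the ball $D=\{|\xi|^2<2h_0\}$, and is not identically zero. For $|\xi|^2\leq2h_1$ we have $S_0-(1-\delta)A^1_\xi\geq(1-\delta)(S_1-A^1_\xi)\geq0$. Using Lemma \ref{weyl} to exchange the embeddings, and then rescaling $\xi$, we get
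\begin{align*}
(1-\delta)^n\bar\nu&\leq\int\Psi'\big(h_1-\tfrac12|\xi|^2\big)\det\big(S_0-(1-\delta)A^1_\xi\big)d\xi\\
&=\int\Psi'\big(h_1-\tfrac12|\xi|^2\big)\pi\big((1-\delta)\xi\big)d\xi\\
&\leq(1-\delta)^{-k}\int\Psi'\big(h_1-\tfrac12|\xi|^2\big)\pi(\xi)\,d\xi .
\end{align*}
Also $\bar\nu=\int\Psi'(h_0-\frac12|\xi|^2)\pi\,d\xi$. On the shell $D'=\{M/4<h_0-\frac12|\xi|^2<M/2\}$, the weight with $h_1$ vanishes and the weight with $h_0$ is at least $\Psi'(M/4)$. Subtracting,
\[
\Psi'(M/4)\int_{D'}\pi\leq\big(1-(1-\delta)^m\big)\bar\nu\leq m\delta\,\Psi'(\max v_0)\int_D\pi .
\]
On polynomials of degree at most $n$, the norms of $L^1(D')$ and $L^1(D)$ are equivalent, uniformly for $M/2\leq h_0\leq\max v_0$. For small $\delta$ this is a contradiction.
\end{proof}

\subsection{Distances between competing points}

The next lemma is the main step in comparing a nested embedding with an arbitrary short map. In its statement and proof, $Y\subset\R^m$ is a nested embedding with potential $v$.

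\begin{lemma}\label{pairs}
Let $F:Y\to\R^N$ be short and $a>0$. Suppose that $v\leq a+\frac12|F|^2$ on $Y$, with equality at $y_0$ and $y_1$. Then
\begin{equation}\label{chord}
|F(y_1)-F(y_0)|\leq|y_1-y_0| .
\end{equation}
If equality holds, then the segment $[y_0,y_1]$ lies in $Y$, $F$ is affine on it, and $v=a+\frac12|F|^2$ along it.
\end{lemma}

\begin{proof}
By Lemma \ref{local}(b) there are $x_i\in\Omega$ with $y_i\in\BR(x_i)$. Choose $b>0$ smaller than $a$, $U(x_0)$ and $U(x_1)$. Subtract $b$ from $v$, $U$ and $\varphi$, and append the constant coordinate $\sqrt{2(a-b)}$ to $F$. After these changes:
\begin{itemize}
\item $v\leq\frac12|F|^2$, with equality at $y_0$ and $y_1$;
\item $U(x_i)>0$;
\item $\partial\varphi(x)=\BR(x)\subseteq Y$ whenever $U(x)\geq0$, by Proposition \ref{convex}.
\end{itemize}
Put $r_i=|F(y_i)|=\sqrt{2v(y_i)}$. The constant coordinate ensures $|F(y_1)-F(y_0)|<r_0+r_1$, so we may assume $|y_1-y_0|<r_0+r_1$. Then $U>0$ on the segment $z(s)=(1-s)y_0+sy_1$, $0\leq s\leq1$.

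\emph{Step 1: lifting the segment.} For $\theta\in[0,1)$ let $x(s,\theta)$ minimize the strongly convex function $\theta U+\frac12|\cdot-z(s)|^2$. It is locally Lipschitz in $(s,\theta)$ and satisfies
\begin{equation}\label{resolvent}
z(s)\in(1-\theta)x+\theta\,\partial\varphi(x).
\end{equation}
Let $\ell(s)$ be the least $\theta$ with $U(x(s,\theta))\leq0$, or $1$ if there is none. The function $\ell$ is lower semicontinuous and positive. We claim that
\begin{equation}\label{ends}
\ell(s)\geq1-C\min(s,1-s).
\end{equation}
Put the origin at $y_i$ and suppose that $x=x(s,\theta)$ has $U(x)\leq0$. We have $U\geq\frac12(r_i^2-|\cdot|^2)$, with equality at $x_i$. Hence $|x|\geq r_i>|x_i|$, and comparing the minimizer $x$ with $x_i$ gives
\[
(1-\theta)(|x|^2-|x_i|^2)\leq2z(s)\cdot(x-x_i).
\]
So $(1-\theta)(r_i-|x_i|)\leq2|z(s)|$, which proves \eqref{ends}.

Let $\lambda$ be the greatest convex minorant of $\ell$. It is positive, and by \eqref{ends} it is Lipschitz with $\lambda(0)=\lambda(1)=1$. On $(0,1)$, the measure $\ddot\lambda\geq0$ is concentrated on $\{\lambda=\ell\}$.

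If $\lambda\equiv1$, then $x(s,\theta)$ stays in the bounded set $\{U>0\}$. Letting $\theta\to1$ in \eqref{resolvent} shows that the segment lies in $Y$, and \eqref{chord} follows because $F$ is short.

Otherwise $\lambda<1$ on $(0,1)$. Set $x(s)=x(s,\lambda(s))$ and $u(s)=U(x(s))$. Then $u\geq0$, and $u=0$ on $\{\lambda=\ell\}$. By \eqref{resolvent},
\[
z=(1-\lambda)x+\lambda y\qquad\text{with }y(s)\in\BR(x(s)).
\]
The curves $x$ and $y$ are bounded and locally Lipschitz on $(0,1)$, and $y(s)$ tends to $y_0$ and $y_1$ at the endpoints.

\emph{Step 2: comparing energies in the second case.} Put $V=v(y)$, $W=\frac12|F(y)|^2$ and $Z=\lambda F(y)$. As $y$ is a best response to $x$, almost everywhere
\[
|y-x|^2=2(V-u),\quad\dot u=(y-x)\cdot\dot x,\quad\dot V=(y-x)\cdot\dot y,\quad\dot x\cdot\dot y\geq0 .
\]
Expanding $\dot z=(1-\lambda)\dot x+\lambda\dot y+\dot\lambda(y-x)$, and using that $F$ is short, we find
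\begin{align*}
|\dot z|^2&\geq(1-\lambda)^2|\dot x|^2+\lambda^2|\dot y|^2+2(1-\lambda)\dot\lambda\dot u+2\lambda\dot\lambda\dot V+2\dot\lambda^2(V-u),\\
|\dot Z|^2&\leq\lambda^2|\dot y|^2+2\lambda\dot\lambda\dot W+2\dot\lambda^2W .
\end{align*}
Therefore
\[
|\dot z|^2-|\dot Z|^2\geq(1-\lambda)^2|\dot x|^2+2\dot\lambda\dot B,\qquad B:=(1-\lambda)u-\lambda(W-V).
\]
The function $B$ tends to $0$ at both endpoints, and $B\leq0$ on $\{\lambda=\ell\}$. Since $\dot\lambda$ is bounded,
\[
\int_\epsilon^{1-\epsilon}\dot\lambda\dot B\,ds=o(1)-\int_\epsilon^{1-\epsilon}B\,d\dot\lambda\geq o(1)\qquad(\epsilon\to0).
\]
The curve $Z$ joins $F(y_0)$ to $F(y_1)$, so
\[
|y_1-y_0|^2\geq|F(y_1)-F(y_0)|^2+\int_0^1(1-\lambda)^2|\dot x|^2ds .
\]
This proves \eqref{chord}. If equality holds in \eqref{chord}, then $x$ is constant, and the convex set $\BR(x)\subseteq Y$ contains $y_0$ and $y_1$.

\emph{Step 3: equality.} In both cases, equality in \eqref{chord} implies $[y_0,y_1]\subseteq Y$. The short map $F$ preserves the distance between the endpoints, so it is an affine isometry on this segment. By \eqref{legendre}, $v-\frac12|F|^2$ is then concave on the segment. It attains its maximum at both ends, so it is constant.
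\end{proof}

\subsection{Minimizing over embeddings}

We now add the assumption that, for some positive $\sigma\in L^1_{loc}([0,\infty))$,
\begin{equation}\label{H}
\Psi(h)=\int_0^h(h-a)^{\frac m2-1}\sigma(a)\,da\qquad(h>0).\tag{H}
\end{equation}
If $m\leq3$, this follows from \eqref{G}: by the beta integral, we can take $\sigma(a)$ proportional to $\int_{[0,a)}(a-b)^{1-m/2}d\Psi'(b)$. If $g(s)=s^q/q$, we can take $\sigma(a)$ proportional to $a^{q/(q-1)-m/2}$, provided $(m-4)q<m-2$.

\begin{theorem}\label{least}
Assume \eqref{G} and \eqref{H}, and let $\iota$ be a nested embedding. Then $E(f)\geq E(\iota)$ for every short map $f:Y\to\R^m$. If $f$ is an embedding, equality holds if and only if $f$ is nested.
\end{theorem}

The equality case rests on a rigidity property of the ultrahyperbolic equation. For $(\alpha,\beta)\in\R^m\times\R^m$, write $Q(\alpha,\beta)=|\beta|^2-|\alpha|^2$ and $\Box=\Delta_\beta-\Delta_\alpha$.

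\begin{lemma}\label{ultra}
Let $\Sigma\subset\R^{2m}$ be compact and non-empty, with support function $\eta$. Suppose that $\Box\eta=0$ in distributions. Suppose also that $Q(p-p')\leq0$ for all $p,p'\in\Sigma$, with equality only if $[p,p']\subseteq\Sigma$. Then $\Sigma$ is convex.
\end{lemma}

\begin{proof}
We use induction on the dimension of $V=\operatorname{span}(\Sigma-\Sigma)$, the case $V=\{0\}$ being trivial. For $0\neq\omega\in V$, the set of maximizers of $\omega\cdot p$ on $\Sigma$ has support function $\lim_{\epsilon\downarrow0}[\eta(\omega+\epsilon\,\cdot)-\eta(\omega)]/\epsilon$. It therefore inherits both hypotheses. It has smaller dimension, so it is convex.

It follows that $\Sigma$ contains the relative boundary of its convex hull. Every direction in $V$ is thus the direction of a chord of $\Sigma$, and $Q\leq0$ on $V$. Diagonalize $Q|_V$ in an orthonormal basis $(e_i)$. Up to a linear function, $\eta$ depends only on the projection onto $V$, so
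\[
0=\Box\eta=\sum_iQ(e_i)\,\partial^2_{e_i}\eta .
\]
Each $\partial_{e_i}^2\eta$ is a non-negative measure, and it is non-zero because $\Sigma$ has positive width in the direction $e_i$. Hence $Q=0$ on $V$, and $\Sigma$ contains all its chords.
\end{proof}

\begin{proof}[Proof of Theorem \ref{least}]
Let $v$ be the potential of $\iota$. All the functions $U$ below are formed with this $v$. Following \cite{Al,BC}, consider the short maps
\[
F_t=(\sqrt{1-t}\,\iota,\sqrt t\,f):Y\to\R^{2m},\qquad0\leq t\leq1,
\]
and write $U_t=U_{F_t}$ and $\varphi_t=U_t+\frac12|X|^2$ for $X\in\R^{2m}$. For $0<t<1$ we have $\partial_tF_t=L_tF_t$, where $L_t=\frac12\operatorname{diag}(-\frac{I}{1-t},\frac It)$. Define the signed measure $\Lambda_t=\tr(L_tD^2\varphi_t)$.

\emph{Step 1: $\Lambda_t\leq0$ on $\{U_t>0\}$.} Restrict the maximum defining $\varphi_t$ to finite sets which increase to a dense subset of $Y$. This gives piecewise affine convex functions $\varphi^j$ converging locally uniformly to $\varphi_t$. The measure $D^2\varphi^j$ is carried by the facets between their affine pieces. On the facet between the pieces of $y$ and $y'$ it equals $|e|^{-1}e\otimes e\,\mathcal H^{2m-1}$, where $e=F_t(y)-F_t(y')$, and
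\[
2L_te\cdot e=|f(y)-f(y')|^2-|\iota(y)-\iota(y')|^2 .
\]
Fix a compact set $K\subset\{U_t>0\}$ and $\epsilon>0$. We claim that, for large $j$, all facets meeting $K$ satisfy $L_te\cdot e\leq\epsilon|e|^2$. If not, a subsequence of offending pairs $y_j,y_j'$ converges to best responses $y,y'$ to some $X\in K$.

If $y\neq y'$, Lemma \ref{pairs} with $F=F_t-X$ and $a=U_t(X)$ shows that $L_te\cdot e$ has a non-positive limit, while $|e|$ has a positive one. If $y=y'$, then $\operatorname{dist}_Y(y_j,y_j')/|\iota(y_j)-\iota(y_j')|\to1$, so $L_te\cdot e\leq o(|e|^2)$. Either way we have a contradiction.

Thus $\tr(L_tD^2\varphi^j)\leq\epsilon\Delta\varphi^j$ on $K$. Let $j\to\infty$ and then $\epsilon\to0$.

\emph{Step 2: the inequality.} For $0\leq\psi\in C_c^\infty(0,\infty)$, let $J(t)=\int\psi(U_t)dX$. This function is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Where $(t,X)\mapsto U_t(X)$ is differentiable, any best response $y$ satisfies $F_t(y)=\nabla\varphi_t$, and
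\[
\partial_tU_t=(X-F_t(y))\cdot L_tF_t(y)=-\nabla U_t\cdot L_t\nabla\varphi_t .
\]
Integration by parts gives a version of Csik\'os's formula \cite{Cs}: for almost every $t$,
\begin{equation}\label{derivative}
J'(t)=-\int\nabla[\psi(U_t)]\cdot L_t\nabla\varphi_t\,dX=\int\psi(U_t)\,d\Lambda_t\leq0 .
\end{equation}
At the endpoints, $U_0(x,x')=U_\iota(x)-\frac12|x'|^2$ and $U_1(x',x)=U_f(x)-\frac12|x'|^2$. Integrating out $x'$ gives $J(0)-J(1)=c_m\int_0^\infty\psi(a)d(a)\,da$, where $c_m>0$ and
\[
d(a)=\int_{\{U_\iota>a\}}(U_\iota-a)^{\frac m2-1}dx-\int_{\{U_f>a\}}(U_f-a)^{\frac m2-1}dx .
\]
Hence $d\geq0$ almost everywhere. By \eqref{weakdual}, \eqref{H} and Lemma \ref{dual},
\begin{equation}\label{chain}
E(f)\geq\D_f(v)=\D_\iota(v)+\int_0^\infty\sigma(a)d(a)\,da\geq E(\iota).
\end{equation}

\emph{Step 3: equality.} If $f$ is a nested embedding, Theorem \ref{invariance} gives $E(f)=E(\iota)$. Conversely, let $f$ be an embedding with $E(f)=E(\iota)$. By \eqref{chain}, $v$ is the potential of $f$ and $d=0$ almost everywhere. So $J(0)=J(1)$ for every $\psi$. Apply \eqref{derivative} to countably many $\psi$ whose positivity sets cover $(0,\infty)$. With Step 1, this shows that for almost every $t$
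\begin{equation}\label{vanish}
\Lambda_t=0\quad\text{on }\{U_t>0\}.
\end{equation}

Fix $x\in\Omega_f$ and let $\Sigma=(\iota,f)(\BR_f(x))\subset\R^{2m}$. Let $t\to1$ through values satisfying \eqref{vanish}, and put
\[
\epsilon=(1-t)^{3/4},\qquad X_t(\alpha,\beta)=\Big(\frac{\epsilon\alpha}{\sqrt{1-t}},\frac{x+\epsilon\beta}{\sqrt t}\Big).
\]
Then
\[
\varphi_t(X_t)=\max_Y\Big[v+x\cdot f-\tfrac12|f|^2+\epsilon(\alpha\cdot\iota+\beta\cdot f)\Big]+O(1-t).
\]
As $1-t=o(\epsilon)$, the functions $\eta_t=[\varphi_t(X_t)-\varphi_f(x)]/\epsilon$ converge locally uniformly to the support function $\eta$ of $\Sigma$. Also $X_t\to(0,x)$ locally uniformly, and $U_1(0,x)=U_f(x)>0$. By the chain rule, \eqref{vanish} says that $\Box\eta_t=0$ on any given bounded open set once $t$ is close to $1$. Thus $\Box\eta=0$.

Lemma \ref{pairs}, with $F=f-x$ and $a=U_f(x)$, supplies the other hypothesis of Lemma \ref{ultra}. So $\Sigma$ is convex, and so is its projection $f(\BR_f(x))$. By Proposition \ref{convex}, $f$ is nested.
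\end{proof}

\begin{example}
Let $Y$ be a circle of length $L$, let $\nu$ be uniform, and take $m=3$ and the constraint $\bar\mu\leq1$. Define $r$ by $\pi r^2L=1$, and assume $L\geq2\pi r$. If the open normal disks of radius $r$ along an embedded curve are disjoint, Lemma \ref{dual} shows that $v=r^2/2$. The curve is then nested, and $E=r^2/4$. The round circle is one such curve.

By Theorem \ref{least}, every closed curve of length $L$ has $E\geq r^2/4$. For smooth embedded curves, Theorems \ref{invariance} and \ref{least} show that equality holds exactly when the normal disks of radius $r$ are disjoint. In particular, knotting the curve costs nothing until its tube begins to overlap.
\end{example}

\begin{remark}
Condition \eqref{H} is used only in \eqref{chain}, where it compensates for the $m$ extra dimensions of the interpolation. We do not know whether Theorem \ref{least} holds without it.
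\end{remark}

\section{Weak congestion}

We now show that nested embeddings are plentiful. In this section $\bar\nu$ is smooth, and we consider two cases:
\begin{enumerate}
\item[(i)] $g$ satisfies \eqref{G} and $\Psi$ is smooth on $(0,\infty)$;
\item[(ii)] $\Psi(h)=(2\pi)^{-k/2}e^h$, which corresponds to the entropy.
\end{enumerate}
In case (i), let $E_\tau$ be the value of \eqref{problem} with $g$ replaced by
\[
g_\tau(s)=\tau^{1-k/2}g(\tau^{k/2}s),\qquad\text{so that}\qquad\Psi_\tau(h)=\tau^{1-k/2}\Psi(h/\tau).
\]
As $\tau\to0$, this puts a small coefficient in front of a power, or raises a density cap to $\tau^{-k/2}$. In both cases define
\[
P_j(h)=\frac{(2\pi)^{k/2}}{\Gamma(j+\frac k2)}\int_0^\infty\Psi(h-s)s^{j+\frac k2-1}ds .
\]
In case (ii), $P_j(h)=e^h$. In case (i), the $P_j$ are smooth on $(0,\infty)$, and $P_0''(h)$ is a positive multiple of $\int_{[0,h)}(h-a)^{k/2-1}d\Psi'(a)>0$. Moreover $P_0'$ maps $(0,\infty)$ onto itself. So in both cases $\phi_0=(P_0')^{-1}(\bar\nu)$ is a smooth function on $Y$.

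Substitute $v=\tau\phi$ and $\chi=\Psi_\tau'$ in \eqref{density} and rescale $\xi$ by $\sqrt\tau$. By Lemma \ref{weyl}, the local equation becomes
\begin{equation}\label{pde}
G_\tau[\phi]:=\sum_j\tau^jP_j'\big(\phi-\tfrac\tau2|\nabla\phi|^2\big)H_j(I-\tau\nabla^2\phi)=\bar\nu .
\end{equation}
The corresponding local expression for $\D/\tau$ is
\[
\mathcal E_\tau[\phi]=\int_Y\phi\,d\nu-\int_Y\sum_j\tau^jP_j\big(\phi-\tfrac\tau2|\nabla\phi|^2\big)H_j(I-\tau\nabla^2\phi)\,dy .
\]
Neither expression refers to an embedding. We call a constant \emph{intrinsic} if it depends only on the Riemannian manifold $Y$ and on $\nu$, $\Psi$ and $m$. The next result is proved in the appendix.

\begin{proposition}\label{solve}
In cases (i) and (ii), equation \eqref{pde} has a smooth solution $\phi_\tau$ for $0<\tau\leq\tau_0$, with $\|\phi_\tau\|_{C^2}\leq C$ and $|\phi_\tau-\phi_0|\leq C\tau$. It satisfies
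\begin{equation}\label{expansion}
\begin{split}
\mathcal E_\tau[\phi_\tau]={}&\int_Y[\bar\nu\phi_0-P_0(\phi_0)]dy\\
&-\frac\tau2\int_Y\big[\bar\nu|\nabla\phi_0|^2+P_1(\phi_0)\Scal\big]dy+O(\tau^2).
\end{split}
\end{equation}
All constants, including $\tau_0$, are intrinsic.
\end{proposition}

\subsection{Nestedness from a bound on the reach}

The reach $\rho>0$ of an embedding is the largest number such that every point at distance less than $\rho$ from $Y$ has a unique nearest point in $Y$. We use two facts about it. First, by \cite[Theorem 4.18]{Fe},
\begin{equation}\label{federer}
\xi\cdot(y'-y)\leq\frac{|\xi|}{2\rho}|y'-y|^2\qquad(y,y'\in Y,\ \xi\in N_y).
\end{equation}
Hence geodesics of $Y$ have curvature at most $1/\rho$ in $\R^m$. Taking $y,y'$ as far apart as possible also gives $2\rho\leq\operatorname{diam}Y$. Second, by \cite[Theorem 1]{BLW}, if $|y'-y|<2\rho$ then
\[
\operatorname{dist}_Y(y,y')\leq2\rho\arcsin\big(|y'-y|/2\rho\big)\leq2|y'-y|.
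\]

These facts give, with an intrinsic constant,
\[
\phi_\tau(y')-\phi_\tau(y)-\nabla\phi_\tau(y)\cdot(y'-y)\leq C\rho^{-2}|y'-y|^2 .
\]
Indeed, for $|y'-y|<2\rho$ we apply Taylor's formula along a minimizing geodesic, and otherwise we use that the left hand side is bounded. Take $v=\tau\phi_\tau$ and $x=\Xi(y,\xi)$. Expanding the squares and using \eqref{federer}, we obtain
\begin{equation}\label{global}
v(y')-c(x,y')\leq v(y)-c(x,y)-\frac12\Big(1-\frac{|\xi|}\rho-\frac{C\tau}{\rho^2}\Big)|y'-y|^2 .
\end{equation}
Where the bracket is positive, $\BR(\Xi(y,\xi))=\{y\}$ and $S-A_\xi>0$. On that region $\Xi$ is therefore a diffeomorphism onto its image.

\begin{theorem}\label{weak}
Let $\bar\nu$ be smooth and assume (i). There is an intrinsic $\kappa>0$ such that every embedding whose reach satisfies $\tau\leq\kappa\rho^2$ is nested for $g_\tau$. Its potential is $\tau\phi_\tau$, its optimal map and minimizing density are smooth on $\Omega$, and $E_\tau=\tau\mathcal E_\tau[\phi_\tau]$. In particular $E_\tau/\tau$ has the expansion \eqref{expansion}.
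\end{theorem}

\begin{proof}
Since $2\rho\leq\operatorname{diam}Y$, a small $\kappa$ ensures $\tau\leq\tau_0$. Form $U$ and $\Omega$ from $v=\tau\phi_\tau$. By the first order condition, each point of $\Omega$ is $\Xi(y,\xi)$ with $|\xi|^2<2h(y)\leq C\tau$. For small $\kappa$, the bracket in \eqref{global} is positive for all such pairs. Thus $\Xi$ is a diffeomorphism from $\{|\xi|^2<2h(y)\}$ onto $\Omega$, with $T\circ\Xi=y$ and $U\circ\Xi=h-\frac12|\xi|^2$.

Changing variables and using Lemma \ref{weyl}, we find that $T_\sharp(\Psi_\tau'(U)dx)$ has density $G_\tau[\phi_\tau]=\bar\nu$, and that $\D(v)=\tau\mathcal E_\tau[\phi_\tau]$. By Lemma \ref{dual}, $v$ is the potential, and all the claims follow.
\end{proof}

\subsection{The entropy and Perelman's functional}

For the entropy the minimizer fills $\R^m$, and the planes $\Xi(y,N_y)$ cross. For small $\tau$, however, they do so only where there is very little mass. The same mechanism makes tube formulas exponentially accurate for Gaussian fields \cite{TTA,KTT}. Define
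\[
\mathcal S_\tau(\iota)=\inf_\mu\Big\{\frac{W_2^2(\mu,\iota_\sharp\nu)}{2\tau}+\int\bar\mu\log\bar\mu\,dx\Big\}+\frac k2\log(2\pi\tau),
\]
where $\mu$ ranges over probability densities with finite second moment.

\begin{theorem}\label{entropy}
Let $\bar\nu$ be smooth, and let $\phi_\tau$ be given by Proposition \ref{solve} in case (ii). For every embedding $\iota$ of reach $\rho$ and every $0<r<\rho$, as $\tau\to0$,
\[
\mathcal S_\tau(\iota)=\int_Y\phi_\tau\,d\nu+O\big(e^{-r^2/2\tau}\big).
\]
The integral does not depend on $\iota$, and equals
\[
\int_Y\log\bar\nu\,d\nu-\frac\tau2\int_Y\big(|\nabla\log\bar\nu|^2+\Scal\big)d\nu+O(\tau^2).
\]
\end{theorem}

\begin{proof}
Let $v=\tau\phi_\tau$, and set
\[
\omega(y,\xi)=(2\pi\tau)^{-k/2}e^{[v(y)-c(\Xi(y,\xi),y)]/\tau},\qquad j(y,\xi)=\det(S-A_\xi).
\]
Equation \eqref{pde} says that $\int_{N_y}\omega j\,d\xi=\bar\nu(y)$. Fix $r'\in(r,\rho)$ and write $\epsilon=e^{-r^2/2\tau}$. Uniformly in $y$, we have $\int_{|\xi|\geq r'}\omega|j|\,d\xi=O(\epsilon)$. For small $\tau$, \eqref{global} shows that $\Xi$ is injective and $j>0$ on $\{|\xi|<r'\}$.

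Every $x$ equals $\Xi(y,\xi)$ for a best response $y$. The area formula therefore gives
\[
(2\pi\tau)^{-k/2}\int e^{U/\tau}dx\leq\int_Y\int_{N_y}\omega|j|\,d\xi\,dy=1+O(\epsilon).
\]
By $c\geq v-U$ and Jensen's inequality,
\begin{equation}\label{entlower}
\mathcal S_\tau\geq\int\phi_\tau\,d\nu-\log\Big((2\pi\tau)^{-k/2}\int e^{U/\tau}dx\Big)\geq\int\phi_\tau\,d\nu-O(\epsilon).
\end{equation}

For the upper bound, define $\bar\mu(\Xi(y,\xi))=\theta(y)\omega(y,\xi)$ for $|\xi|<r'$, and $\bar\mu=0$ elsewhere, where
\[
\theta(y)=\bar\nu(y)\Big/\int_{|\xi|<r'}\omega j\,d\xi=1+O(\epsilon).
\]
The map $\Xi(y,\xi)\mapsto y$ sends $\mu$ to $\nu$. Using this map as a competitor gives $\mathcal S_\tau\leq\int(\phi_\tau+\log\theta)d\nu$, as required.

Finally $P_j=P_j'$ in case (ii), so \eqref{pde} gives $\mathcal E_\tau[\phi_\tau]=\int\phi_\tau d\nu-1$. The expansion is then \eqref{expansion} with $\phi_0=\log\bar\nu$.
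\end{proof}

\begin{remark}
One cannot take $r>\rho$ in general. For the uniform measure on a circle of radius $\rho$ in the plane, $\phi_\tau$ is constant, and by symmetry the first inequality in \eqref{entlower} is an equality. The error in Theorem \ref{entropy} is then exactly
\[
-\log\Big(1+\frac1{\rho\sqrt{2\pi\tau}}\int_\rho^\infty(s-\rho)e^{-s^2/2\tau}ds\Big).
\]
\end{remark}

\appendix
\section{Proof of Proposition \ref{solve}}

Let $\|\cdot\|_l$ be the $C^{l,1/2}$ norm for the metric of $Y$ multiplied by $1/\tau$, so that each derivative carries a factor $\sqrt\tau$. The expression $G_\tau[\phi]$ is a fixed smooth function of $\phi$, $\tau|\nabla\phi|^2$, $\tau\nabla^2\phi$ and $\tau\Rm$. We regard $G_\tau$ as a map from a small fixed $\|\cdot\|_2$-ball about $\phi_0$ into the space with norm $\|\cdot\|_0$. Its second derivative is bounded uniformly in $\tau\leq1$. Moreover
\[
\|G_\tau[\phi_0]-\bar\nu\|_0=O(\tau),\qquad DG_\tau[\phi_0]=\mathcal L_\tau+O(\sqrt\tau),
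\]
where $\mathcal L_\tau=P_0''(\phi_0)-\tau\bar\nu\Delta$ and the last error is in operator norm.

Since $P_0''(\phi_0)>0$, the operator $\mathcal L_\tau$ is invertible, and the maximum principle gives $\sup|\zeta|\leq C\sup|\mathcal L_\tau\zeta|$. Interior Schauder estimates on balls of radius $\sqrt\tau$ improve this to $\|\zeta\|_2\leq C\|\mathcal L_\tau\zeta\|_0$, with $C$ independent of $\tau$. Hence, for a suitable $C'$ and small $\tau$, the map
\[
\phi\mapsto\phi-\mathcal L_\tau^{-1}(G_\tau[\phi]-\bar\nu)
\]
is a contraction of the ball $\|\phi-\phi_0\|_2\leq C'\tau$. Its fixed point $\phi_\tau$ solves \eqref{pde} and has the stated bounds. The equation is elliptic at $\phi_\tau$ for small $\tau$, so $\phi_\tau$ is smooth.

For $\phi=\phi_\tau$, the $C^2$ bound and Lemma \ref{weyl} give
\[
H_0(I-\tau\nabla^2\phi)=1-\tau\Delta\phi+O(\tau^2),\qquad H_1(I-\tau\nabla^2\phi)=\tfrac12\Scal+O(\tau).
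\]
Expanding $\mathcal E_\tau$ and using $\int P_0(\phi)\Delta\phi=-\int P_0'(\phi)|\nabla\phi|^2$, we get
\[
\mathcal E_\tau[\phi]=\int_Y[\bar\nu\phi-P_0(\phi)]dy-\frac\tau2\int_Y\big[P_0'(\phi)|\nabla\phi|^2+P_1(\phi)\Scal\big]dy+O(\tau^2).
\]
Replacing $\phi$ by $\phi_0$ changes the first integral by $O(\tau^2)$, because $P_0'(\phi_0)=\bar\nu$. It changes the second by $O(\tau)$, because $|\phi-\phi_0|\leq C\tau$ and
\[
\int_Y\bar\nu\big(|\nabla\phi|^2-|\nabla\phi_0|^2\big)dy=-\int_Y(\phi-\phi_0)\operatorname{div}\big(\bar\nu\nabla(\phi+\phi_0)\big)dy=O(\tau).
\]
This proves \eqref{expansion}.\qed

\end{document}
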